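\documentclass[12pt]{amsart}
\usepackage[hmargin=1in,height=8.8in]{geometry}
\usepackage{amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\oW}{\overline{W}}

\title{Sharp lower bounds on dividend cuts in the dual model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the dual model with capital injection and a dividend rate bounded by $\delta$, P\'erez and Yamazaki proved that a refraction-reflection strategy is optimal. That strategy stops the dividend at every return to a threshold. We ask how nearly its value can be reached if, along every path, the cuts in the rate must add up to at most $n\delta$. For every spectrally positive L\'evy process with non-monotone paths, and for fixed parameters, we find an asymptotic equivalent as $\varepsilon\downarrow0$ of the least $n$ that permits a loss of at most $\varepsilon$. It is written with the scale function, and its order is $\int^{1/\sqrt\varepsilon}\psi(\lambda)\lambda^{-2}\ud\lambda$, where $\psi$ is the Laplace exponent. The least loss is asymptotic to an explicit multiple of $n^{-2}$ when there is a Gaussian component, and it has an explicit exponential rate of decay when the paths have bounded variation. The lower bounds cover all adapted strategies within the budget, including those that make partial or gradual cuts.

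\noindent\textbf{Key words:} dividend cuts; capital injection; lower bounds; scale functions; dual model.
\end{abstract}

\maketitle

\section{Introduction}

The dual model describes a firm with steady expenses and occasional gains, whose surplus is a spectrally positive L\'evy process. Optimal dividends in this model were studied by Avanzi et al.\ \cite{AGS} and, for a general process, by Bayraktar et al.\ \cite{BKY}. P\'erez and Yamazaki \cite{PY} solved the version in which ruin must be prevented by capital injection and the dividend rate may not exceed a constant $\delta$. They showed that one should pay at rate $\delta$ above a level $b$, pay nothing below it, and inject capital only at zero. This \emph{refraction-reflection strategy} has since been proved optimal for spectrally negative processes by P\'erez et al.\ \cite{PYY}, and for a large class of processes with two-sided jumps by Noba \cite{N}. See Gu\'erin et al.\ \cite{GMRR} for diffusions.

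The strategy cuts the dividend to zero each time the surplus comes down to $b$. In this paper we determine how far the cuts can be avoided at a small cost. We require that, along every path, the decreases of the dividend rate add up to at most $n\delta$. This allows $n$ cuts of any size, or a larger number of smaller ones. Let $\Delta_n$ be the least loss in expected net present value (NPV) under this requirement, and let $N(\varepsilon)$ be the least $n$ with $\Delta_n\le\varepsilon$.

Two lines of work border on this question. The first concerns \emph{ratcheting}, which is the case $n=0$. Albrecher et al.\ \cite{ABB} studied a single irreversible increase of the rate as an alternative to refraction. Optimal ratcheting in the Cram\'er--Lundberg model is treated by Albrecher et al.\ \cite{AAM} and, with capital injection, by Guan and Xu \cite{GX}.

The second concerns controls that are costly to change. Rules that switch on and off at two different levels are classical; see Chernoff and Petkau \cite{CP}, Doshi \cite{D} and, for L\'evy input, \cite{ABKM,Bek}. Caponigro et al.\ \cite{CGPT} bound from above the loss caused by penalizing the total variation of a chattering deterministic control. Cai et al.\ \cite{CRT} give asymptotic lower bounds for tracking a continuous semimartingale, and Rosenbaum and Tankov \cite{RT} optimize the discretization of hedging strategies with stable-like jumps. We know of no published rate for $\Delta_n$, even for Brownian motion.

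We obtain the following two results for every spectrally positive L\'evy process with non-monotone paths. All parameters and the initial surplus are held fixed.
\begin{enumerate}
\item For large $n$, we construct a strategy with $n$ cuts whose NPV is exactly that of the refraction-reflection strategy at a displaced level $b+s_n$. The displacements satisfy an explicit scalar recursion, which gives an upper bound on $N(\varepsilon)$.
\item We prove a lower bound on $N(\varepsilon)$ with the same leading term as $\varepsilon\downarrow0$, constant included (Theorem \ref{thm}). The difficulty is that a competing strategy may use all rates in $[0,\delta]$ and spend its budget in arbitrarily small pieces. We deal with this by constructing subsolutions in three variables: the surplus, the rate and the remaining budget.
\end{enumerate}
In terms of the Laplace exponent $\psi$, the outcome is
\[
N(\varepsilon)\asymp\int^{1/\sqrt\varepsilon}\frac{\psi(\lambda)}{\lambda^2}\ud\lambda ,\qquad\varepsilon\downarrow0 .
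\]
If $\psi(\lambda)\sim m\lambda^\alpha$ at infinity with $1<\alpha\le2$, then $\Delta_n$ is asymptotic to an explicit multiple of $n^{-2/(\alpha-1)}$. For paths of bounded variation, $\Delta_n^{1/n}$ tends to an explicit $\rho\in(0,1)$. We do not identify the optimal strategy for a fixed $n$.

Section \ref{sec_prelim} collects what we need on scale functions and from \cite{PY}. Section \ref{sec_onoff} constructs the strategies, Section \ref{sec_main} proves the lower bounds, and Section \ref{sec_ex} gives examples. The verification lemma is proved in the appendix.

\section{Preliminaries}\label{sec_prelim}

We write $f\sim g$ if $f/g\to1$, and $f\asymp g$ if $f/g$ is eventually bounded above and below by positive constants. Constants may depend on the model.

\subsection{Spectrally positive L\'evy processes}
Let $Y$ be a L\'evy process with respect to a filtration satisfying the usual conditions, started at $x$ under $\p_x$. Throughout, $Y$ has no negative jumps and its paths are not monotone. No moment condition is imposed. For $\lambda\ge0$, put
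\[
\psi(\lambda):=\log\E_0 e^{-\lambda Y_1}=\gamma\lambda+\frac{\sigma^2}2\lambda^2+\int_{(0,\infty)}\big(e^{-\lambda z}-1+\lambda z1_{\{z<1\}}\big)\Pi(\mathrm{d} z).
\]
Fix a discount rate $q>0$, a maximal dividend rate $\delta>0$ and a unit cost of capital $\beta>1$. Define $0<\Phi<\varphi$ by
\[
\psi(\varphi)=q,\qquad \psi(\Phi)+\delta\Phi=q .
\]
If $\tau$ is the hitting time of a level $a\le x$ by $(Y_t-\delta t)$, then $\E_xe^{-q\tau}=e^{-\Phi(x-a)}$. The discounted generator of $Y$ is
\[
\G F(x):=-\gamma F'(x)+\frac{\sigma^2}2F''(x)+\int\big(F(x+z)-F(x)-F'(x)z1_{\{z<1\}}\big)\Pi(\mathrm{d} z)-qF(x).
\]
On a half-line $(a,\infty)$, the function $\G F$ depends only on the values of $F$ there.

\subsection{Review of scale functions}
The scale function $W$ vanishes on $(-\infty,0)$, is continuous and strictly increasing on $[0,\infty)$, and satisfies
\begin{equation}\label{laplace}
\int_0^\infty e^{-\lambda y}W(y)\ud y=\frac1{\psi(\lambda)-q},\qquad\lambda>\varphi .
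\end{equation}
It is denoted $\mathbb W^{(q)}$ in \cite{PY}. We put $\oW(y):=\int_0^yW(z)\ud z$, and $W'$ always means the \emph{right-hand} derivative. The following facts are standard; see \cite{KKR}, and \cite[Section 1.3]{Ber} for renewal functions.
\begin{itemize}
\item[(W1)] $W(0)=0$ if and only if $Y$ has unbounded variation, and then $W\in C^1(0,\infty)$.
\item[(W2)] $\log W$ is concave on $(0,\infty)$. Hence $W$ is absolutely continuous on compact subintervals of $[0,\infty)$, and $W'$ is positive and right-continuous on $(0,\infty)$.
\item[(W3)] $e^{-\varphi y}W(y)$ is the renewal function of a killed subordinator with Laplace exponent $(\psi(\lambda+\varphi)-q)/\lambda$. Hence $W(2y)\le2e^{\varphi y}W(y)$, and $W(y)\asymp1/(y\psi(1/y))$ as $y\downarrow0$.
\end{itemize}

Our results are expressed through the functions
\[
j_s(y):=\int_0^y(s-y+z)W(z)\ud z,\qquad J(s):=\max_{0\le y\le1}j_s(y),\qquad I(s):=\int_s^1\frac{z\ud z}{J(z)} ,
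\]
where $0<s\le1$. Note that $J$ is positive and increasing.

\begin{lemma}\label{lem_J}
There are constants $C_0,C_1$ such that the following hold.
\begin{itemize}
\item[(i)] For small $s$, the equation $\oW(y)=sW(y)$ has a unique positive root $y(s)$, and $s\le y(s)\le C_0s$. The function $j_s$ increases on $[0,y(s)]$ and decreases afterwards.
\item[(ii)] As $s\downarrow0$, we have $J(s)\asymp j_s(s)\asymp s\oW(y(s))\asymp s^2W(s)$. The function $s^{-C_1}J(s)$ is nonincreasing near zero.
\item[(iii)] $I(0+)=\infty$, and $\limsup_{s\downarrow0}I(s/\xi)/I(s)\le\xi^{C_1}$ for every $\xi\ge1$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) By (W2), the ratio $\oW(y)/W(y)=\int_0^yW(y-z)/W(y)\ud z$ is continuous and strictly increasing on $(0,\infty)$. It is at most $y$. For $y\le1$ it is at least $y/C_0$, by (W3) and the bound $\oW(y)\ge\frac y2W(\frac y2)$. Since $j_s'=sW-\oW$, the claim follows.

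(ii) For small $s$,
\[
\tfrac38s^2W(s/2)\le j_s(s)\le J(s)\le s\oW(y(s))\le C_0s^2W(C_0s),
\]
and the two ends are comparable by (W3). The function $J$ is a maximum of affine functions of $s$ with a unique maximizer, so $J'(s)=\oW(y(s))\le C_1J(s)/s$.

(iii) The first claim holds because $J(s)=O(s^2)$. The second follows by a change of variable from $J(z/\xi)\ge\xi^{-C_1}J(z)$, valid for small $z$.
\end{proof}

\subsection{Refraction-reflection strategies}
A dividend rate is a progressively measurable process $\ell$ with values in $[0,\delta]$. For $x\ge0$, the least cumulative injection that keeps the surplus nonnegative, and the resulting surplus, are
\[
R_t:=\sup_{t'\le t}\Big(\int_0^{t'}\ell_z\ud z-Y_{t'}\Big)^+,\qquad V_t:=Y_t-\int_0^t\ell_z\ud z+R_t .
\]
The process $R$ is continuous, increases only when $V=0$, and has finite expected discounted total. Any other feasible injection process dominates $R$ and so, by integration by parts, costs at least as much. We therefore identify a strategy with its rate. Its NPV is
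\[
v_\ell(x):=\E_x\Big(\int_0^\infty e^{-qt}\ell_t\ud t-\beta\int_0^\infty e^{-qt}\ud R_t\Big).
\]

Define
\[
Z(y):=e^{\Phi y}\Big(1+\delta\Phi\int_0^ye^{-\Phi z}W(z)\ud z\Big),\quad y\in\R,\qquad\text{so that}\quad Z'=\Phi(Z+\delta W).
\]
By \cite[(4.2)]{PY}, the refraction-reflection strategy at a level $c>0$ has NPV
\begin{equation}\label{vc}
v^c(x)=\frac\delta q+\delta\oW(c-x)-\frac{\beta+\delta W(c)}{Z(c)+\delta W(c)}\,\frac{Z(c-x)}\Phi,\qquad x\ge0 .
\end{equation}
By \cite[Theorem 4.1]{PY}, the value function is $v=v^b$, where $b>0$ is the root of $Z(b)=\beta$. Its derivative
\[
u(x):=v'(x)=Z(b-x)
\]
is Lipschitz and strictly decreasing on $[0,\infty)$, with $u(0)=\beta$ and $u(x)=e^{-\Phi(x-b)}$ for $x\ge b$. Put
\begin{equation}\label{constants}
\begin{gathered}
Q:=-u'(0)=\Phi\big(\beta+\delta W(b)\big),\qquad\kappa:=\frac Q{W'(b)},\\
G(x):=u(x)-\kappa W(b-x),\qquad\rho:=G(b)=1-\kappa W(0).
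\end{gathered}
\end{equation}

Let $U$ be the surplus when no dividends are paid, and let $\eta_c:=\inf\{t>0:U_t>c\}$. Under the optimal strategy, the expected discounted injections are $u(x)/Q$. For $x\le b$, those made before $\eta_b$ amount to $W(b-x)/W'(b)$; see \cite[Corollary 3.5 and (2.21)]{PY}. The strong Markov property therefore gives
\[
G(x)=\E_x\big(e^{-q\eta_b-\Phi(U_{\eta_b}-b)}\big),\qquad0\le x\le b .
\]
Thus $G>0$ on $[0,\infty)$. By (W1), $\rho\in(0,1)$ for bounded variation and $\rho=1$ otherwise.

The loss of a strategy accrues at the rate
\[
g(x,l):=\delta\big(1-u(x)\big)^+-l\big(1-u(x)\big)\in[0,\delta\beta],\qquad x\ge0,\ l\in[0,\delta].
\]

\begin{lemma}\label{lem_loss}
For every rate $\ell$ and $x\ge0$, we have $v(x)-v_\ell(x)=\E_x\int_0^\infty e^{-qt}g(V_t,\ell_t)\ud t$.
\end{lemma}
\begin{proof}
On $[0,\infty)$, the functions $v$ and $v'$ are bounded and continuous, and so is $v''$ for unbounded variation. By \cite[Lemma 4.3]{PY}, $\G v=-\delta(1-u)^+$. It\^o's formula and $v'(0)=\beta$ give
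\[
v(x)=\E_x\Big(\int_0^\infty e^{-qt}\big[\delta(1-u(V_t))^++\ell_tu(V_t)\big]\ud t-\beta\int_0^\infty e^{-qt}\ud R_t\Big).
\]
Now subtract $v_\ell(x)$.
\end{proof}

\section{On-off strategies}\label{sec_onoff}

Take levels $c_0,c_1,\ldots>b$ and $a_1,a_2,\ldots\in(0,b]$. The following strategy makes at most $n$ cuts. The counter $i$ records how many are left.

\medskip
\noindent\textbf{Construction of the on-off strategy with $n$ cuts}
\begin{description}
\item[Step 0] Set $i=n$.
\item[Step 1] Pay nothing until the first passage of the surplus above $c_i$.
\item[Step 2] If $i=0$, pay at rate $\delta$ forever. Otherwise pay at rate $\delta$ until the surplus hits $a_i$, lower $i$ by one, and return to Step 1.
\end{description}
\medskip

\subsection{Computation of the NPV}
Suppose Step 2 is entered at $x\ge b$ with counter $i$. Since there are no negative jumps, the NPV from then on is
\begin{equation}\label{onvalue}
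\frac\delta q-\frac{A_i}\Phi e^{-\Phi(x-b)}
\end{equation}
for a constant $A_i$ that depends only on $a_1,\dots,a_i$ and $c_0,\dots,c_{i-1}$. For $i\ge1$, the formula is valid for all $x\ge a_i$. The number $(A_i-1)/\Phi$ is the loss at $x=b$. By \eqref{vc}, the function $v^c$ also has the form \eqref{onvalue} on $[c,\infty)$, with the constant
\[
A(c):=e^{\Phi(c-b)}\frac{\beta+\delta W(c)}{Z(c)+\delta W(c)} .
\]

\begin{lemma}\label{lem_rec}
Suppose $A(c_n)=A_n$. Then the on-off strategy with $n$ cuts has NPV $v^{c_n}(x)$ for all $x\ge0$. Moreover, with $s=c_n-b$ and $y=c_n-a_{n+1}$,
\begin{equation}\label{rec}
A_n-A_{n+1}=\delta\Phi\int_0^y\big(e^{\Phi(s-y)}-A_ne^{-\Phi z}\big)W(z)\ud z .
\end{equation}
\end{lemma}
\begin{proof}
The on-off strategy and the refraction-reflection strategy at $c_n$ coincide until $\eta_{c_n}$, and by assumption they have the same continuation value at that time. This proves the first claim. It follows that \eqref{onvalue}, with $i=n+1$ and $x=a_{n+1}$, equals $v^{c_n}(a_{n+1})$. By \eqref{vc}, this reads
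\[
A_{n+1}=A_ne^{-\Phi y}Z(y)-\delta\Phi e^{\Phi(s-y)}\oW(y),
\]
which is \eqref{rec}.
\end{proof}

\begin{lemma}\label{lem_shift}
We have $A(b)=1$ and, for each $x\ge0$,
\[
A'(b+s)\sim\frac{\delta\Phi^2}\kappa s,\qquad v(x)-v^{b+s}(x)\sim\frac{\delta\Phi}{2\kappa}G(x)s^2,\qquad s\downarrow0 .
\]
\end{lemma}
\begin{proof}
Both $A(c)$ and $v^c(x)$ are locally absolutely continuous in $c$. Their right-hand derivatives are given by
\begin{align*}
\frac{A'(c)}{A(c)}&=\frac{\delta W'(c)\,(Z(c)-\beta)}{(\beta+\delta W(c))(Z(c)+\delta W(c))},\\
-\partial_cv^c(x)&=\frac{A'(c)}\Phi e^{-\Phi(c-b)}Z(c-x)-\delta W(c-x)\big(1-A(c)e^{-\Phi(c-b)}\big).
\end{align*}
Take $c=b+s$. In the first line, $Z(c)-\beta\sim Qs$ and the denominator tends to $(Q/\Phi)^2$. This gives the first claim, and hence $A(c)=1+O(s^2)$. The second line is then asymptotic to $\delta\Phi sG(x)/\kappa$, and we integrate in $s$.
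\end{proof}

\subsection{Choice of the levels}

\begin{proposition}\label{prop_upper}
The levels can be chosen so that, for all large $n$, the on-off strategy with $n$ cuts has NPV $v^{b+s_n}$, where $s_n\downarrow0$ and $s_{n+1}^2/s_n^2\to\rho$. For unbounded variation, we have in addition $I(s_n)\sim\kappa n$.
\end{proposition}
\begin{proof}
(i) We first bring $A_i$ close to $1$. Fix $h>0$ and $n_0\ge1$, and take $c_{i-1}=b+h$ and $a_i=b$ for $1\le i\le n_0$. Start Step 2 at $b$ with counter $n_0$. Until the final paying phase, $g(V_t,\ell_t)\le\delta\Phi h$. That phase begins after $n_0$ passages from $b$ to above $b+h$. By Lemma \ref{lem_loss},
\[
0<\frac{A_{n_0}-1}\Phi\le\frac{\delta\Phi h}q+\frac{\delta\beta}q\big(\E_be^{-q\eta_{b+h}}\big)^{n_0}.
\]
The first inequality is strict because, with positive probability, dividends are paid below $b$ in the final phase. Taking $h$ small and then $n_0$ large makes $A_{n_0}-1$ as small as we wish.

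(ii) For $n\ge n_0$, let $s_n$ be the small positive solution of $A(b+s_n)=A_n$ given by Lemma \ref{lem_shift}. Put
\[
c_n:=b+s_n,\qquad a_{n+1}:=c_n-y_n,
\]
where $y_n:=y(s_n)$ for unbounded variation and $y_n:=s_n$ otherwise. By Lemma \ref{lem_J}(i), $a_{n+1}\in(0,b]$ when $s_n$ is small. The bracket in \eqref{rec} equals $\Phi(s_n-y_n+z)+O(s_n^2)$. By Lemma \ref{lem_J}(ii),
\begin{equation}\label{step}
A_n-A_{n+1}=\delta\Phi^2j_{s_n}(y_n)\big(1+O(s_n)\big).
\end{equation}
Lemma \ref{lem_shift} then gives, as $s_n\to0$,
\[
\frac{A_{n+1}-1}{A_n-1}=1-2\kappa\frac{j_{s_n}(y_n)}{s_n^2}\big(1+o(1)\big)\longrightarrow1-\kappa W(0)=\rho>0 .
\]
Hence, if $A_{n_0}$ is close enough to $1$, then $1<A_{n+1}<A_n$ at each stage and the recursion continues forever. By \eqref{step}, the decreasing sequence $s_n$ cannot have a positive limit. So $s_n\downarrow0$ and $s_{n+1}^2/s_n^2\to\rho$. Lemma \ref{lem_rec} identifies the NPV.

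(iii) For unbounded variation, $s_{n+1}\sim s_n$, and so $J(s_{n+1})\sim J(s_n)$ by Lemma \ref{lem_J}(ii). Lemma \ref{lem_shift} and \eqref{step} give $\int_{s_{n+1}}^{s_n}z\ud z\sim\kappa J(s_n)$. Therefore $I(s_{n+1})-I(s_n)\to\kappa$.
\end{proof}

\section{On the dividend problem with a budget for cuts}\label{sec_main}

For $n=0,1,\dots$, let $\mathcal A_n$ be the set of right-continuous adapted rates $\ell$ with values in $[0,\delta]$ such that, almost surely,
\[
\sum_i(\ell_{t_{i-1}}-\ell_{t_i})^+\le n\delta\qquad\text{for all }0\le t_0<t_1<\cdots .
\]
The initial rate and all increases are free. Define
\[
\Delta_n(x):=v(x)-\sup_{\ell\in\mathcal A_n}v_\ell(x),\qquad N(\varepsilon,x):=\min\{n:\Delta_n(x)\le\varepsilon\}.
\]
Recall $\kappa$, $G$ and $\rho$ from \eqref{constants}.

\begin{theorem}\label{thm}
Let $Y$ be a spectrally positive L\'evy process with non-monotone paths. Fix $q,\delta>0$, $\beta>1$ and $x\ge0$. Then $\Delta_n(x)>0$ for all $n$, and $\Delta_n(x)\to0$.
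\begin{itemize}
\item[(i)] If $Y$ has unbounded variation, then as $n\to\infty$ and $\varepsilon\downarrow0$,
\[
I\bigg(\sqrt{\frac{2\kappa\Delta_n(x)}{\delta\Phi G(x)}}\bigg)\sim\kappa n,\qquad N(\varepsilon,x)\sim\frac1\kappa I\bigg(\sqrt{\frac{2\kappa\varepsilon}{\delta\Phi G(x)}}\bigg).
\]
\item[(ii)] If $Y$ has bounded variation, then as $n\to\infty$ and $\varepsilon\downarrow0$,
\[
\Delta_n(x)^{1/n}\to\rho,\qquad N(\varepsilon,x)\sim\frac{\log(1/\varepsilon)}{\log(1/\rho)} .
\]
\end{itemize}
The losses of the on-off strategies of Proposition \ref{prop_upper} satisfy the same relations.
\end{theorem}

Section \ref{sec_onoff} provides the upper bounds. We now prove the lower bounds.

\subsection{Verification}
For a bounded Lipschitz function $F$ on $[0,\infty)$, we read $\G F$ as a distribution on $(0,\infty)$. For the functions constructed below it is a bounded function, so inequalities need only be checked almost everywhere. In the next lemma, $\delta\theta$ is the current rate and $\delta k$ is the remaining budget. The lemma is a version of the usual verification argument (compare \cite[Lemma 4.2]{PY}).

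\begin{lemma}[Verification lemma]\label{lem_ver}
Let $\Psi$ be a bounded Borel function on $[0,\infty)\times[0,1]\times[0,\infty)$ with the following properties.
\begin{itemize}
\item[(a)] For each $(\theta,k)$, the function $F=\Psi(\cdot,\theta,k)$ is Lipschitz, is $C^1$ near zero with $F'(0)=0$, and satisfies
\[
\G F-\delta\theta F'+g(\cdot,\delta\theta)\ge0\quad\text{on }(0,\infty).
\]
\item[(b)] $\Psi(x,\theta,k)$ is nondecreasing in $\theta$.
\item[(c)] $\Psi(x,\theta,k)\le\Psi(x,\theta-d,k-d)$ for $0\le d\le\theta\wedge k$.
\end{itemize}
Then $\Delta_n(x)\ge\Psi(x,0,n)$ for all $n$ and all $x\ge0$.
\end{lemma}
\begin{proof}
The proof is given in Appendix \ref{app}.
\end{proof}

We build $\Psi$ from two operators. For a bounded Borel function $f$ with bounded support, put
\[
Tf(x):=\int_x^\infty W(z-x)f(z)\ud z .
\]
This function is bounded and Lipschitz on $[0,\infty)$. With $W(\mathrm{d} y)=W(0)\delta_0(\mathrm{d} y)+W'(y)\ud y$, where $\delta_0$ is the Dirac mass, we have
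\begin{equation}\label{T}
(Tf)'(x)=-\int_{[0,\infty)}f(x+y)W(\mathrm{d} y)\quad\text{a.e.},\qquad\G Tf=f .
\end{equation}
The first identity follows from Fubini's theorem. For the second, let $f$ be smooth with compact support in $\R$, and let $\lambda>\varphi$. By \eqref{laplace},
\[
\int_\R e^{\lambda x}\G Tf(x)\ud x=(\psi(\lambda)-q)\int_\R e^{\lambda x}Tf(x)\ud x=\int_\R e^{\lambda x}f(x)\ud x .
\]
The general case follows by mollification.

Let $e(x):=e^{-\Phi(x-b)}$. Then $\G e=-\delta\Phi e$, and $u=e+\delta\Phi T(e1_{[0,b]})$ on $[0,\infty)$. Hence $\G u=-\delta\Phi u1_{(b,\infty)}=\delta u'1_{(b,\infty)}$. If $f$ vanishes near zero, put
\[
p(f):=\frac1Q\int_0^\infty W'(z)f(z)\ud z,\qquad Sf:=p(f)u-Tf .
\]
Then $Sf$ is $C^1$ near zero, and
\begin{equation}\label{S}
(Sf)'(0)=0,\qquad\G Sf=\delta p(f)u'1_{(b,\infty)}-f .
\end{equation}
We can also write $Sf(x)=\int K(x,z)f(z)\ud z$, where
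\begin{equation}\label{K}
K(x,z):=\frac{W'(z)}Qu(x)-W(z-x),\qquad K(x,b)=\frac{G(x)}\kappa .
\end{equation}

\subsection{The case of unbounded variation}
Here $W$ is continuous on $\R$, and $G$ is continuous with $G(b)=1$. Fix $\nu\in(0,1/4)$. Choose $r\in(0,b)$ with $G\ge1-\nu$ on $[b-r,b+r]$. Choose also a smooth nonincreasing function $\zeta$ that equals $1$ on $[0,b-r]$ and $0$ on $[b-r/2,\infty)$. For small $s>0$, put $\hat s:=(1+\nu)s$ and
\begin{gather*}
f_s(z):=(z-b-\nu s)1_{(b,b+s)}(z),\qquad h_s(z):=(z-b+\nu s)1_{[0,b+s)}(z),\\
F_s:=Sf_s,\qquad D_s(x):=\max_{x'\ge x}Th_s(x'),\qquad H_s:=(1-\zeta)D_s .
\end{gather*}
Up to the factor $\delta\Phi$, the function $F_s$ plays the role of the loss at rate zero, and $H_s$ that of the additional loss at rate $\delta$. The shifts by $\nu s$ leave room for the intermediate rates.

A change of variable gives $Th_s(x)=j_{\hat s}(b+s-x)$. Let $a:=b+s-y(\hat s)$, which lies in $(b-r/2,b)$ for small $s$. By Lemma \ref{lem_J}(i), $D_s$ equals $J(\hat s)$ on $[0,a]$ and $Th_s$ on $[a,\infty)$. Consequently
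\begin{equation}\label{H}
H_s=D_s-J(\hat s)\zeta,\qquad0\le H_s\le J(\hat s)1_{[b-r,b+r]} .
\end{equation}
Since $h_s$ is nondecreasing in $s$, so is $H_s$.

\begin{lemma}\label{lem_sub}
For all sufficiently small $s$ and all $\theta\in[0,1]$, the function $F=\delta\Phi(F_s+\theta H_s)$ satisfies condition (a) of Lemma \ref{lem_ver}.
\end{lemma}
\begin{proof}
The function is bounded and Lipschitz. The condition at zero follows from \eqref{S} and \eqref{H}.

(i) We first show that $\G D_s\ge h_s$. The function $Th_s$ is $C^2$ on $[0,b+s)$ and is maximal at $a$. So $D_s-Th_s$ has a Lipschitz derivative and vanishes on $[a,\infty)$. By \eqref{T}, $\G D_s$ is therefore a bounded function, equal to $h_s$ on $(a,\infty)$. For $x<a$, since $D_s$ is nonincreasing,
\begin{align*}
\G D_s(x)&=\int\big(D_s(x+z)-J(\hat s)\big)\Pi(\mathrm{d} z)-qJ(\hat s)\\
&\ge\int\big(D_s(a+z)-J(\hat s)\big)\Pi(\mathrm{d} z)-qJ(\hat s)\\
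&=\G Th_s(a)-\frac{\sigma^2}2(Th_s)''(a)\ \ge\ h_s(a)\ \ge\ h_s(x).
\end{align*}

(ii) Put $\omega:=(1-u)/\Phi$, so that $g(\cdot,\delta\theta)=\delta\Phi(\omega^+-\theta\omega)$. Since $Z(y)\ge e^{\Phi y}$, with equality for $y\le0$,
\begin{equation}\label{omega}
\omega(x)\le x-b\quad(x\ge0),\qquad\omega(x)\ge x-b-\tfrac\Phi2(x-b)^2\quad(x\ge b).
\end{equation}
Using $-\theta^2H_s'\ge-\theta(H_s')^+$, we obtain
\[
\frac1{\delta\Phi}\big(\G F-\delta\theta F'+g(\cdot,\delta\theta)\big)\ge(1-\theta)B_0+\theta B_1,
\]
where
\[
B_0:=\G F_s+\omega^+,\qquad B_1:=B_0+\G H_s-\omega-\delta F_s'-\delta(H_s')^+ .
\]
It remains to show that $B_0$ and $B_1$ are nonnegative.

(iii) We have $p:=p(f_s)\sim(1-2\nu)s^2/(2\kappa)$, so $p>0$ and $p=O(s^2)$. By \eqref{S},
\[
B_0=\omega^+-f_s-\delta\Phi pu1_{(b,\infty)} .
\]
This vanishes on $(0,b)$. On $(b,b+s)$ it is at least $\nu s-O(s^2)$, by \eqref{omega}. On $(b+s,\infty)$ it is at least $\omega(b+s)-O(s^2)$. Hence $B_0\ge0$ for small $s$.

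(iv) On $(b+s,\infty)$ we have $H_s=0$ and $F_s=pu$, so $B_1=0$ there. On $(0,b+s)$, part (i) and \eqref{omega} give $\G D_s-\omega\ge\nu s$. By \eqref{T} and the uniform continuity of $W$ on $(-\infty,b+1]$,
\[
F_s'\le|(Tf_s)'|\le s\sup_{y\le b}\big(W(y+s)-W(y)\big)=o(s).
\]
Also $(H_s')^+\le J(\hat s)|\zeta'|$. Therefore, on $(0,b+s)$,
\[
B_1\ge\nu s-o(s)-J(\hat s)\sup\big(|\G\zeta|+\delta|\zeta'|\big).
\]
This is positive for small $s$, because $J(\hat s)=O(s^2)$.
\end{proof}

We now let $s$ depend on the remaining budget.

\begin{proposition}\label{prop_ubv}
Suppose $Y$ has unbounded variation. For $\nu\in(0,1/4)$, put
\[
\Lambda:=\frac{(1+\nu)^{C_1}}{(1-\nu)(1-3\nu)} .
\]
There is $s_*>0$ such that, with $s(k)$ defined by $I(s(k))=I(s_*)+\Lambda\kappa k$,
\[
\Delta_n(x)\ge(1-3\nu)\frac{\delta\Phi}{2\kappa}G(x)s(n)^2\qquad\text{for all }n\ge0,\ x\ge0 .
\]
\end{proposition}
\begin{proof}
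As $z\downarrow b$, the ratio $K(x,z)/K(x,b)$ tends to $1$ uniformly in $x\ge0$. For $x\le b+1$ this follows from uniform continuity and the positivity of $G$. For $x>b+1>z$ the ratio equals $W'(z)/W'(b)$. By \eqref{K}, for small $s$ and all $x\ge0$,
\begin{equation}\label{growth}
\partial_sF_s(x)=(1-\nu)sK(x,b+s)-\nu\int_b^{b+s}K(x,z)\ud z\ge(1-3\nu)\frac{G(x)}\kappa s .
\end{equation}
Choose $s_*$ so small that, for $s\le s_*$, we have \eqref{H}, \eqref{growth}, the conclusion of Lemma \ref{lem_sub}, and $J(\hat s)\le(1+\nu)^{C_1}J(s)$. Since $I(0+)=\infty$, the number $s(k)\in(0,s_*]$ is defined for every $k\ge0$. Put
\[
\Psi(x,\theta,k):=\delta\Phi\big(F_{s(k)}(x)+\theta H_{s(k)}(x)\big).
\]
This function is bounded and continuous. It satisfies (a) by Lemma \ref{lem_sub}, and (b) by \eqref{H}.

To check (c), write $s:=s(k)\le s':=s(k-d)$. Since $H_{s'}\ge H_s$, it suffices to show that $F_{s'}-F_s\ge dH_s$. As $J$ is increasing,
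\[
\int_s^{s'}z\ud z\ge J(s)\big(I(s)-I(s')\big)=\Lambda\kappa dJ(s).
\]
By \eqref{growth}, \eqref{H} and the choice of $r$,
\[
F_{s'}-F_s\ge(1-3\nu)\Lambda dJ(s)G\ge dJ(\hat s)\frac G{1-\nu}\ge dH_s .
\]
Lemma \ref{lem_ver} now gives $\Delta_n\ge\delta\Phi F_{s(n)}$. Integrating \eqref{growth} from $0$ to $s(n)$ completes the proof.
\end{proof}

\subsection{The case of bounded variation}
Here $W$ jumps at zero, so part (iv) of the proof of Lemma \ref{lem_sub} fails. We use instead a fixed profile, which we multiply by a geometric factor and interpolate nonlinearly in $\theta$.

\begin{proposition}\label{prop_bv}
Suppose $Y$ has bounded variation, and let $0<\rho_1<\rho$. Then $\inf_n\rho_1^{-n}\Delta_n(x)>0$ for every $x\ge0$.
\end{proposition}
\begin{proof}
(i) We first construct the profile. Put $f_+:=s^{-1}1_{(b+s,b+2s)}$ and $p_+:=p(f_+)$. As $s\downarrow0$, we have $p_+\to1/\kappa$, and $Sf_+\to G/\kappa$ uniformly on $[0,b]$. Since $W(0)=(1-\rho)/\kappa$, we can fix $s\in(0,b)$ such that
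\begin{equation}\label{strict}
\min_{[0,b]}Sf_+>0,\qquad W(3s)<(1-\rho_1)\,p_+\,u(b+2s).
\end{equation}
Let $M_0$ be a Lipschitz constant of $Tf_+$ on $[0,\infty)$. For $0<r<s/2$, put
\[
M:=\delta M_0+\delta\Phi p_+,\qquad f:=f_+-M1_{(b-r,b+r)},\qquad p:=p(f)\le p_+ .
\]
Fix $r$ so small that \eqref{strict} holds with $(f,p)$ in place of $(f_+,p_+)$, and that $Tf\ge0$. The latter is possible because $Tf_+\ge W(0)>0$ on $[0,b+s]$, while $Tf=Tf_+$ on $[b+r,\infty)$.

Let $\chi$ be a smooth function with values in $[0,1]$ that equals $0$ on $[0,b-s]$ and $1$ on $[b-s/2,\infty)$. Put $H:=\chi Tf$. We have $Tf\le W(3s)$ on $[b-s,b+2s]$, and $Tf=0$ to the right of this interval. So $Tf\le(1-\rho_1)pu$, and hence $Sf\ge\rho_1pu$, on $[b-s,\infty)$. It follows that
\begin{equation}\label{ratio}
Sf>0\quad\text{and}\quad0\le H\le(\rho_1^{-1}-1)Sf\qquad\text{on }[0,\infty).
\end{equation}
Define
\[
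\vartheta:=\frac{\rho_1^{-\theta}-1}{\rho_1^{-1}-1},\qquad F^\theta:=Sf+\vartheta H,\qquad B:=\G F^\theta-\delta\theta(F^\theta)' .
\]
Below, $C$ denotes constants independent of $x$ and $\theta$. By convexity, $0\le\vartheta\le\theta$ and $1-\theta\le1-\vartheta\le C(1-\theta)$.

(ii) We next compare $B$ with $g(\cdot,\delta\theta)$. On $(b-s/2,\infty)$ we have $F^\theta=pu-(1-\vartheta)Tf$, and so
\[
B=\delta p\big(1_{(b,\infty)}-\theta\big)u'+(1-\vartheta)\big(\delta\theta(Tf)'-f\big).
\]
\begin{itemize}
\item On $(b-r,b+r)$, the first term is at least $-\delta\Phi p_+(1-\theta)$. There $f=-M$, and $(Tf)'\ge(Tf_+)'\ge-M_0$ by \eqref{T}. The second term is thus at least $\delta\Phi p_+(1-\theta)$, and $B\ge0$.
\item On $(b+r,\infty)$, we have $B\ge-C(1-\theta)$ and $g(\cdot,\delta\theta)\ge\delta(1-\theta)(1-u(b+r))$.
\item On $(0,b-r)$, we have $\G Sf=0$. The function $\G H$ is bounded, because $H$ is bounded and Lipschitz and $Y$ has bounded variation. So $B\ge-C\theta$, while $g(\cdot,\delta\theta)\ge\delta\theta(u(b-r)-1)$.
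\end{itemize}
Hence there is $\varepsilon_0>0$ such that $\varepsilon B+g(\cdot,\delta\theta)\ge0$ for all $\varepsilon\in(0,\varepsilon_0]$ and $\theta\in[0,1]$.

(iii) Put $\Psi(x,\theta,k):=\varepsilon_0\rho_1^kF^\theta(x)$. Condition (a) holds by part (ii) and \eqref{S}, and (b) holds because $H\ge0$. With $\tilde H:=H/(\rho_1^{-1}-1)$, we have
\[
\rho_1^\theta F^\theta=\rho_1^\theta(Sf-\tilde H)+\tilde H .
\]
By \eqref{ratio} this is nonincreasing in $\theta$, which gives (c). Lemma \ref{lem_ver} yields $\Delta_n(x)\ge\varepsilon_0\rho_1^nSf(x)$, and $Sf(x)>0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm}}
Propositions \ref{prop_ubv} and \ref{prop_bv} show that $\Delta_n(x)>0$. Proposition \ref{prop_upper} and Lemma \ref{lem_shift} give, for large $n$,
\begin{equation}\label{upper}
\Delta_n(x)\le v(x)-v^{b+s_n}(x)\sim\frac{\delta\Phi}{2\kappa}G(x)s_n^2\longrightarrow0 .
\end{equation}

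For unbounded variation, put $r_n:=(2\kappa\Delta_n(x)/(\delta\Phi G(x)))^{1/2}$. Then
\[
\sqrt{1-3\nu}\,s(n)\le r_n\le(1+o(1))s_n .
\]
Since $I$ is decreasing, Lemma \ref{lem_J}(iii) gives
\[
\kappa\le\liminf_{n\to\infty}\frac{I(r_n)}n\le\limsup_{n\to\infty}\frac{I(r_n)}n\le(1-3\nu)^{-C_1/2}\Lambda\kappa .
\]
Letting $\nu\downarrow0$ proves $I(r_n)\sim\kappa n$.

For bounded variation, $s_n^{2/n}\to\rho$. So \eqref{upper} and Proposition \ref{prop_bv} give $\Delta_n(x)^{1/n}\to\rho$.

In both cases $N=N(\varepsilon,x)$ tends to infinity as $\varepsilon\downarrow0$, and $\Delta_N(x)\le\varepsilon<\Delta_{N-1}(x)$. The statements about $N$ follow by monotonicity. The claim about on-off strategies follows from \eqref{upper}, Proposition \ref{prop_upper} and Lemma \ref{lem_J}(iii). \qed

\begin{corollary}
Under the assumptions of Theorem \ref{thm},
\[
N(\varepsilon,x)\asymp\int_\varphi^{1/\sqrt\varepsilon}\frac{\psi(\lambda)}{\lambda^2}\ud\lambda,\qquad\varepsilon\downarrow0 .
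\]
\end{corollary}
\begin{proof}
For unbounded variation, $N(\varepsilon,x)\asymp I(\sqrt\varepsilon)$ by Lemma \ref{lem_J}(iii). By Lemma \ref{lem_J}(ii) and (W3), $z/J(z)\asymp\psi(1/z)$ as $z\downarrow0$, and we substitute $\lambda=1/z$. For bounded variation, $\psi(\lambda)\asymp\lambda$ at infinity, so both sides have order $\log(1/\varepsilon)$.
\end{proof}

\section{Examples}\label{sec_ex}

\subsection{Gaussian and stable-like processes}
Suppose $\psi(\lambda)\sim m\lambda^\alpha$ as $\lambda\to\infty$, with $m>0$ and $1<\alpha\le2$. By \eqref{laplace} and Karamata's Tauberian theorem, $W(y)\sim y^{\alpha-1}/(m\Gamma(\alpha))$ as $y\downarrow0$. Hence $y(s)\sim\alpha s$, and
\[
J(s)\sim\frac{\alpha^\alpha s^{\alpha+1}}{m\Gamma(\alpha+2)},\qquad I(s)\sim\frac{m\Gamma(\alpha+2)}{(\alpha-1)\alpha^\alpha}s^{1-\alpha}.
\]
Theorem \ref{thm} becomes
\[
\Delta_n(x)\sim\frac{\delta\Phi}{2\kappa}G(x)\bigg(\frac{m\Gamma(\alpha+2)}{(\alpha-1)\alpha^\alpha\kappa n}\bigg)^{2/(\alpha-1)} .
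\]
If $\sigma>0$, then $\alpha=2$ and $m=\sigma^2/2$ whatever the jumps are, so
\[
\Delta_n(x)\sim\frac{9\delta\Phi\sigma^4}{32\kappa^3}\,\frac{G(x)}{n^2} .
\]
This covers the phase-type model used in the numerical section of \cite{PY}.

As a case in closed form, take $\psi(\lambda)=\lambda^2$, $q=1$, $\delta=3/2$ and $\beta=13/8$. Then $\Phi=1/2$, and $W(y)=\sinh y$ and $Z(y)=\cosh y+\frac12\sinh y$ for $y\ge0$. So $b=\log2$ and $\kappa=11/10$, and $n^2\Delta_n(b)\to\frac{27}{32}(\frac{10}{11})^3\approx0.634$.

\subsection{A borderline case}
Suppose $\psi(\lambda)\sim m\lambda\log\lambda$, as happens when $\sigma=0$ and $\Pi(\mathrm{d} z)=mz^{-2}\ud z$ near zero. Then $W(y)\sim1/(m\log(1/y))$ and $y(s)\sim s$. It follows that $J(s)\sim s^2W(s)/2$ and $I(s)\sim m\log^2(1/s)$. The loss decays at a stretched exponential rate:
\[
\log\frac1{\Delta_n(x)}\sim2\sqrt{\frac{\kappa n}m} .
\]

\subsection{Atoms in the L\'evy measure}
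The fluctuation identities of \cite{PY} distinguish between the two one-sided derivatives of $W$, and so does the rate $\rho$. Let $Y$ have drift $-1$ and jumps of size $1$ at rate $m$. Then
\[
W(y)=e^{(m+q)y}-m(y-1)^+e^{(m+q)(y-1)},\qquad0\le y\le2,
\]
so $W'$ drops by $m$ at $y=1$. Hence $\rho=1-Z'(b)/W'(b)$, as a function of $\beta$, jumps down at $\beta=Z(1)$ and is right-continuous there. The optimal level and the value function are both continuous in $\beta$.

\appendix
\section{Proof of Lemma \ref{lem_ver}}\label{app}

(i) Fix $(\theta,k)$, put $F:=\Psi(\cdot,\theta,k)$, and let $V$ be the surplus under the constant rate $\delta\theta$. Take a smooth probability density $\phi_\varepsilon$ with compact support in $(0,\varepsilon)$. Put $F_\varepsilon(x):=\int F(x+z)\phi_\varepsilon(z)\ud z$, and define $g_\varepsilon$ from $g(\cdot,\delta\theta)$ in the same way. The function $F_\varepsilon$ is smooth and bounded, with bounded derivatives. Since $\G$ commutes with translations, (a) gives
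\[
\G F_\varepsilon-\delta\theta F_\varepsilon'+g_\varepsilon\ge0\quad\text{on }[0,\infty).
\]
By It\^o's formula, for $h>0$,
\[
F_\varepsilon(x)\le\E_x\Big(\int_0^he^{-qt}g_\varepsilon(V_t)\ud t+e^{-qh}F_\varepsilon(V_h)\Big)-F_\varepsilon'(0)\,\E_x\int_0^he^{-qt}\ud R_t .
\]
As $\varepsilon\downarrow0$, the functions $F_\varepsilon$ and $g_\varepsilon$ converge uniformly, and $F_\varepsilon'(0)\to0$. Thus
\begin{equation}\label{onestep}
\Psi(x,\theta,k)\le\E_x\Big(\int_0^he^{-qt}g(V_t,\delta\theta)\ud t+e^{-qh}\Psi(V_h,\theta,k)\Big).
\end{equation}

(ii) Now let $\ell\in\mathcal A_n$. Put $\ell^h_t:=\ell_{h\lfloor t/h\rfloor}$, and let $V^h$ be the corresponding surplus. Define
\[
\theta_i:=\ell_{ih}/\delta,\qquad k_i:=n-\sum_{j=1}^i(\theta_{j-1}-\theta_j)^+ .
\]
Both are known at time $ih$, and $k_i\ge0$ by the definition of $\mathcal A_n$. By (b) and (c), $\Psi(\cdot,\theta_i,k_i)\le\Psi(\cdot,\theta_{i+1},k_{i+1})$. We apply \eqref{onestep} conditionally at the times $0,h,2h,\dots$. Since $\Psi$ is bounded, this gives
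\[
\Psi(x,0,n)\le\E_x\Psi(x,\theta_0,n)\le\E_x\int_0^\infty e^{-qt}g(V^h_t,\ell^h_t)\ud t .
\]

(iii) The paths of $\ell$ have total variation at most $(2n+1)\delta$. So, as $h\downarrow0$, we have $\ell^h_t\to\ell_t$ for all but countably many $t$, and hence $V^h\to V$ locally uniformly. The function $g$ is bounded and continuous. By dominated convergence and Lemma \ref{lem_loss}, $\Psi(x,0,n)\le v(x)-v_\ell(x)$. Taking the infimum over $\ell\in\mathcal A_n$ proves the lemma. \qed

\end{document}
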